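# Why Does the Welfare Cost of Selfish Advice Peak Only Once?

Claude

*Autonomous unpublished manuscript*

## Abstract

When some players in a volunteer's dilemma follow a common LLM advisor, advice that is best for those players provides the public good too rarely. Anonymous (2026) proved that, when users are the only contributors, the resulting welfare gap is increasing and convex in the contribution cost and single-peaked in adoption. Their proof of the single peak determines the sign of every coefficient in a power series. We give a short elementary proof of the full theorem. The gap is a product of three positive factors, and one second derivative, together with basic rules for concave functions, shows that each factor is log-concave in the conjugate exponent of the number of users. The product also yields both corollaries of the original theorem and a bound on the number of users at the peak that does not depend on population size.

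## 1 Introduction

An advisor shared by many people can weigh the benefits that they create for one another. If it serves only its users, it still ignores the benefits that they create for everyone else. Anonymous (2026), which we call the *source paper*, measures this loss in the volunteer's dilemma (Diekmann, 1985). Its *social welfare gap* is the total welfare forgone when advice is optimized for users instead of all players. Its main result, Theorem 4.1, states that the gap is strictly increasing and strictly convex in the cost ratio and has a single peak as adoption varies.

The difficulty lies in the single peak. The source paper subtracts two closed forms and proves that the difference is log-concave in a transformed variable. To do so, it reduces the sign of the second logarithmic derivative to that of an exponential polynomial in two variables, which it expands in a power series. A further substitution turns the series coefficients into polynomials, whose own coefficients are signed using partial binomial sums. To our knowledge, this is the only earlier proof. We therefore ask

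*Can the single peak be read directly from the form of the welfare gap?*

It can, once the gap is written as a product. With $N$ players, $a$ users, cost ratio $x$, and $\kappa=a/(a-1)$, the gap is

$$
\Delta=\underbrace{(N-a)}_{\text{non-users}}\cdot\underbrace{(x/a)^{\kappa}}_{\text{risk that nobody volunteers}}\cdot\underbrace{\int_0^1\Big[1-(1-\theta+\theta N/a)^{-\kappa}\Big]d\theta}_{\text{average share of that risk removed by counting non-users}} .
$$

Each factor is log-concave in $\kappa$, and the first is strictly so. Table 1 locates the results and their proofs.

**Table 1: Results and their counterparts in the source paper.**

| Subject | Statement | Proof | Source paper |
|---|---|---|---|
| Product formula | Lemma 1 | Appendix B.1 | None |
| Cost dependence and single peak | Theorem 3.1 | Appendix B.2 | Theorem 4.1 |
| Effect of cost on the peak | Corollary 3.1 | Appendix B.3 | Corollary 4.1 |
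| Upper bound on the gap | Corollary 3.2 | Appendix B.3 | Corollary 4.2 |
| Number of users at the peak | Corollary 3.3 | Appendix B.3 | None |

(i) **A product formula.** We let the number of beneficiaries counted by the advisor grow continuously from $a$ to $N$. Integrating along this path gives the formula above.

(ii) **A short proof of the full theorem.** The three factors are treated separately, with no series expansion or coefficient estimate. The idea of seeking log-concavity in $\kappa-1=1/(a-1)$ belongs to the source paper. Our contribution is the factorization that makes this property easy to verify. No result of the source paper is assumed.

(iii) **Consequences for the peak.** The formula recovers both original corollaries and gives a sharp bound, uniform in $N$, on the number of users at the peak.

## 2 Game and Welfare Model

The model and definitions in this section are those of the source paper.

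### 2.1 Stage Game and Population

Each of $N$ players either volunteers, at cost $c$, or defects. Everyone receives $G$ if at least one player volunteers, where $G>c>0$. A fraction $\rho$ of the players, called *users*, follow the advisor and volunteer independently with a common probability $p$. We write

$$
x:=\frac cG\in(0,1),\qquad a:=N\rho,\qquad \kappa:=\frac{a}{a-1}.
$$

**Assumption 1** (Group sizes)**.** *Each group has at least two members, so $2\le a\le N-2$.*

The exponent $\kappa\in(1,2]$ is a continuous, strictly decreasing function of $\rho$, and

$$
\frac1a=1-\frac1\kappa. \tag{1}
$$

### 2.2 Welfare Benchmarks and the Gap

The theorem concerns the *type 1* policies

$$
\mathcal I_1:=\{p\in[0,1]:(1-p)^a\le x\}.
$$

Under these policies the non-users, who learn by exponential weights, stop volunteering in the limit. Appendix C states their learning rule and verifies this for completeness. The payoff per user and the total welfare are then

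$$
w(p)=G\big[1-(1-p)^a\big]-cp,\qquad W^{\rm tot}(p)=NG\big[1-(1-p)^a\big]-acp. \tag{2}
$$

**Definition 1** (Benchmarks and social welfare gap)**.** *The selfish policy $p^{\rm usr}$ maximizes $w$ on $\mathcal I_1$, and the selfless policy $p^{\rm soc}$ maximizes $W^{\rm tot}$ on $\mathcal I_1$. The social welfare gap is*

$$
\Delta(x,\rho):=\frac{W^{\rm tot}(p^{\rm soc})-W^{\rm tot}(p^{\rm usr})}{G}.
$$

As in the source paper, adoption is varied continuously by reading these formulas for all real $a\in[2,N-2]$.

## 3 Welfare Results

### 3.1 Benchmark Policies and a Product Formula

The two objectives count the same contribution costs. They differ only in whether they count $a$ or $N$ beneficiaries. An advisor that counts $k$ beneficiaries chooses a policy under which nobody volunteers with probability $(x/k)^\kappa$. Comparing these probabilities for $k$ between $a$ and $N$ gives the gap.

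**Lemma 1** (Product formula)**.** *Under Assumption 1, both benchmarks exist and are unique, and*

$$
\Delta=(N-a)\Big(\frac xa\Big)^{\kappa}J,\qquad J:=\int_0^1\Big[1-\Big(1-\theta+\frac{\theta N}{a}\Big)^{-\kappa}\Big]d\theta>0. \tag{3}
$$

Appendix B.1 gives the proof.

### 3.2 Adoption and the Single Peak

By (1), both bases raised to a power in (3) are affine functions of $1/\kappa$. A single concavity calculation therefore handles both.

**Theorem 3.1** (Social welfare gap; Anonymous, 2026, Theorem 4.1)**.** *Fix $N$ and let Assumption 1 hold.*

*(i) At each $\rho$, the map $x\mapsto\Delta(x,\rho)$ is strictly increasing and strictly convex on $(0,1)$.*

*(ii) At each $x$, the function $\log\Delta$ is strictly concave in $\kappa$. Hence $\rho\mapsto\Delta(x,\rho)$ has exactly one maximizer $\rho^\star(x)$ in $[2/N,1-2/N]$, increases strictly before it, and decreases strictly after it.*

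Appendix B.2 gives the proof. The maximizer may be an endpoint. The next two statements are the corollaries drawn in the source paper.

**Corollary 3.1** (Effect of cost on the peak)**.** *Let $0<x_1<x_2<1$. The maximal gap is strictly larger at $x_2$ than at $x_1$. If $\rho^\star(x_1)$ is interior, then $\rho^\star(x_2)<\rho^\star(x_1)$.*

**Corollary 3.2** (Upper bound on the gap)**.** *Under Assumption 1,*

$$
\Delta(x,\rho)\le x\Big(\frac xa\Big)^{1/(a-1)}\frac{(1-\rho)^2}{\rho}\le x\,\frac{(1-\rho)^2}{\rho}.
$$

*Given $\epsilon>0$, put $\delta:=\epsilon/x$. Then $\Delta<\epsilon$ whenever $\rho>2/\big(2+\delta+\sqrt{\delta^2+4\delta}\big)$.*

Of the three factors in (3), only the risk $(x/a)^\kappa$ can grow with adoption. That factor does not involve $N$, which leads to a further conclusion.

**Corollary 3.3** (Number of users at the peak)**.** *Fix $x$, and let $\bar a$ be the unique solution in $(1,\infty)$ of $\bar a-1-\log\bar a=\log(1/x)$. Then $N\rho^\star\le\max\{2,\bar a\}$ for every $N\ge4$, and $N\rho^\star\to\max\{2,\bar a\}$ as $N\to\infty$.*

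For example, the cost ratio $x=0.18$ used in the source paper's welfare experiment gives $\bar a<4.2$. For $x\ge2/e$ we have $\bar a\le2$, so the gap decreases over the whole admissible range. Appendix B.3 proves the three corollaries.

## 4 Discussion and Conclusion

The gap has one peak because it is a product of factors that are all log-concave in the same coordinate. The factors also explain the direction of change. Wider adoption leaves fewer non-users and reduces the effect of counting them, so the gap can widen only while selfish advice is becoming less likely to produce a volunteer. The argument uses identical players and a good that needs just one volunteer. It does not address the source paper's separate results on how the advisor learns.

## References

Anonymous. Can more LLM users reduce the welfare cost of selfish advice? Submission to ICLR 2027, 2026.

Marco Archetti. The volunteer's dilemma and the optimal size of a social group. *Journal of Theoretical Biology*, 261(3):475–480, 2009.

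Marco Battaglini and Thomas R. Palfrey. Welfare in the volunteer's dilemma. *Journal of Public Economics*, 2025. doi: 10.1016/j.jpubeco.2025.105360.

Stephen Boyd and Lieven Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

Andreas Diekmann. Volunteer's dilemma. *Journal of Conflict Resolution*, 29(4):605–610, 1985.

Yueyang Liu and Wichinpong Park Sinchaisri. Strategic advice in the age of personal AI. arXiv:2603.02055, 2026.

Paul Milgrom and Ilya Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

Georg Nöldeke and Jorge Peña. Group size and collective action in a binary contribution game. *Journal of Mathematical Economics*, 88:42–51, 2020.

Jonathan Shaki, Eden Hartman, Sarit Kraus, and Yonatan Aumann. Who is really playing? Strategic interaction in AI-guided populations. arXiv:2605.06525, 2026.

## A Related Work

### A.1 The original proof and the tools used here

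The model, the two benchmark policies, Theorem 3.1, and Corollaries 3.1 and 3.2 are due to Anonymous (2026). Their Appendix B.3 establishes log-concavity in $\kappa-1$, and we reach the same property by a different route. Our deductions of Theorem 3.1(i) and of the peak height comparison follow theirs, as does the argument in Appendix C.

The tools are classical. The differentiation in Appendix B.1 is the smooth case of the envelope theorem (see Milgrom & Segal, 2002). Inequality (4) below is an instance of the fact that the perspective of a concave function is concave (Boyd & Vandenberghe, 2004, Section 3.2.6). We verify both steps directly.

### A.2 Group size and shared advice

Group size effects in the volunteer's dilemma go back to Diekmann (1985). Archetti (2009) studies the group size that makes provision most likely, and Battaglini & Palfrey (2025) study equilibrium welfare when costs are private information. Nöldeke & Peña (2020) treat goods that require several contributors. These papers vary the size of the whole population, while Theorem 3.1 varies the advised group inside a fixed population.

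Nonmonotone adoption effects also arise in other models of AI advice. Shaki et al. (2026) show that a provider with an intermediate market share can obtain the highest average payoff for its clients. Liu & Sinchaisri (2026) find that an advisor's loss is single-peaked in the probability that a decision maker consults a personal AI. Their result concerns quadratic estimation loss in a different model.

## B Welfare Proofs

### B.1 Proof of Lemma 1

*Proof.* Fix $a$ and $x$. For $k\in[a,N]$ and $p\in[0,1]$, let

$$
U_k(p):=k\big[1-(1-p)^a\big]-axp,
$$

so that $U_a=aw/G$ and $U_N=W^{\rm tot}/G$ by (2). The derivative $U_k'(p)=a[k(1-p)^{a-1}-x]$ is strictly decreasing. Its zero $p_k:=1-(x/k)^{1/(a-1)}$ is therefore the unique maximizer of $U_k$. Since $(1-p_k)^a=(x/k)^\kappa<x$, this maximizer lies in $\mathcal I_1$. Thus $p^{\rm usr}=p_a$ and $p^{\rm soc}=p_N$.

The function $D(k):=U_k(p_k)-U_k(p_a)$ satisfies $D(a)=0$ and $D(N)=\Delta$. Because $U_k'(p_k)=0$, the chain rule gives $D'(k)=(1-p_a)^a-(1-p_k)^a$. Hence

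$$
\Delta=\int_a^N\Big[\Big(\frac xa\Big)^\kappa-\Big(\frac xk\Big)^\kappa\Big]dk .
$$

The integrand is positive for $k>a$, and the substitution $k=(1-\theta)a+\theta N$ gives (3). □

### B.2 Proof of Theorem 3.1

*Proof.* (i) By (3), $\Delta$ is $x^\kappa$ times a positive number independent of $x$, and $\kappa>1$.

(ii) For constants $A$ and $B$, wherever $\kappa>0$ and $A+B/\kappa>0$,

$$
\frac{d^2}{d\kappa^2}\Big[\kappa\log\Big(A+\frac B\kappa\Big)\Big]=-\frac{B^2}{\kappa(A\kappa+B)^2}\le0. \tag{4}
$$

Since $1/a=1-1/\kappa$, the positive quantities $x/a$ and $1-\theta+\theta N/a$ both have the form $A+B/\kappa$. Now regard the three positive factors of (3) as functions of $\kappa$.

1. The factor $N-a=N-1-1/(\kappa-1)$ is strictly concave.
2. The factor $(x/a)^\kappa$ has a concave logarithm, by (4).
3. The integrand of $J$ is $1-e^{-g_\theta}$, where $g_\theta:=\kappa\log(1-\theta+\theta N/a)$ is concave by (4). As $y\mapsto1-e^{-y}$ is increasing and concave, the integrand is concave for every $\theta$. So its average $J$ is concave.

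The logarithm of a positive (strictly) concave function is (strictly) concave. Adding the three logarithms shows that $\log\Delta$ is strictly concave in $\kappa$. Being continuous on a compact interval, it has a unique maximizer and is strictly monotone on each side of it. The same holds for $\Delta$ as a function of $\rho$, because $\kappa$ is strictly monotone in $\rho$. □

### B.3 Proofs of the corollaries

*Proof of Corollary 3.1.* Write $\rho_i:=\rho^\star(x_i)$. Theorem 3.1(i) gives $\Delta(x_2,\rho_2)\ge\Delta(x_2,\rho_1)>\Delta(x_1,\rho_1)$.

Let $\phi_i(\kappa)$ denote $\log\Delta$ at cost ratio $x_i$, with maximizer $\kappa_i$. By (3), these functions are smooth and $\phi_2(\kappa)=\phi_1(\kappa)+\kappa\log(x_2/x_1)$. If $\kappa_1$ is interior, then $\phi_2'(\kappa_1)=\log(x_2/x_1)>0$. Concavity gives $\kappa_2>\kappa_1$, that is, $\rho_2<\rho_1$. □

*Proof of Corollary 3.2.* Since $\kappa\le2$ and $1-\theta+\theta/\rho\ge1$,

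$$
J\le1-\int_0^1(1-\theta+\theta/\rho)^{-2}\,d\theta=1-\rho .
$$

The other two factors in (3) have product $x(x/a)^{1/(a-1)}(1-\rho)/\rho$. This proves the first bound, and $x/a<1$ gives the second. Finally, $(1-\rho)^2/\rho=\rho+1/\rho-2$ is strictly decreasing on $(0,1)$ and equals $\delta$ at the stated threshold. □

*Proof of Corollary 3.3.* The function $a-1-\log a$ increases strictly from $0$ to $\infty$ on $(1,\infty)$, so $\bar a$ is well defined. For $F(a):=(x/a)^{a/(a-1)}$,

$$
(\log F)'(a)=\frac{\log(1/x)-(a-1-\log a)}{(a-1)^2}.
$$

Thus $F$ increases strictly up to $\bar a$ and decreases strictly afterward. The factor $N-a$ decreases in $a$. So does $J$, because both $\kappa$ and the base $1-\theta+\theta N/a\ge1$ decrease in $a$. Hence $\Delta=(N-a)FJ$ is strictly decreasing over admissible $a\ge\bar a$. This proves the bound, and also the limit when $\bar a\le2$.

Suppose $\bar a>2$ and fix $b\in[2,\bar a)$. For each fixed $a$, bounded convergence gives $J\to1$ as $N\to\infty$, so $\Delta/N\to F(a)$. For large $N$, the gap at $a=\bar a$ therefore exceeds the gap at $a=b$, and Theorem 3.1(ii) forces $N\rho^\star>b$. Letting $b\uparrow\bar a$ proves the limit. □

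## C The Non-Users' Limiting Response

This appendix checks that (2) is the limiting welfare in the source paper's learning model. In period $t$, each non-user volunteers with probability $\sigma(z_t):=1/(1+e^{-z_t})$, and all actions are independent given the past. The common score starts at a finite value and follows $z_{t+1}=z_t+\eta_t d_t$. Here $d_t\in\{-c,G-c\}$ is a representative non-user's gain from volunteering instead of defecting against the realized actions of the others. The steps $\eta_t$ are positive and deterministic, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

Fix $p\in\mathcal I_1$. Since $G(1-p)^a\le c$ and $N-a-1\ge1$, the conditional mean of $d_t$ satisfies

$$
m_t=G(1-p)^a\big(1-\sigma(z_t)\big)^{N-a-1}-c\le-c\,\sigma(z_t)<0 .
$$

The partial sums of $\sum_t\eta_t(d_t-m_t)$ form an $L^2$-bounded martingale, so they converge almost surely. On that event, $z_t$ is a convergent sequence plus a decreasing one and has a limit in $[-\infty,\infty)$. A finite limit would keep $\sigma(z_t)$ bounded away from zero and force $\sum_t\eta_tm_t=-\infty$, a contradiction. Thus $\sigma(z_t)\to0$ almost surely, and the limiting payoffs are those in (2).
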